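\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ones}{ones}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lead}{Lead}

\title{The Price of Avoiding Debate:\\
A Tight Logarithmic Lower Bound for Low-Degree Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

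\begin{abstract}
Chen, Kalai, and Xi proposed a way to oversee an AI model that consults a
large database, with no second model to debate it. The model (the prover) and
its overseer (the verifier) both get oracle access to a low-degree extension of
the database, and the verifier makes a single query. The prover, however, makes
about $\ell\log N$ queries to certify a computation that reads $\ell$ of the
$N$ entries, where a debater would make $\ell$.

We show that this overhead is optimal for databases whose entries are elements
of a finite field, when $\ell\le N^{c}$ for a small absolute constant $c>0$.
If the errors are at most $1/3$ and the verifier makes at most $\ell/6$
queries, then certifying that $\ell$ given entries are zero can require
$\Omega(\ell\log N)$ queries from the honest prover. The bound is unconditional
and holds for every choice of the parameters of the extension. It allows
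computational soundness, unlimited communication, several cooperating provers,
and a verifier that rewinds the prover. For the multilinear extension of a
database of bits in characteristic two, it becomes a bound on the total number
of bits that the parties read.

The proof shows that the indicator function of a Hamming ball, with a random
radius and one of $\ell$ well-spread centers, is likely to agree with a
multilinear polynomial on any fixed set of $o(\ell\log N)$ points.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

An AI model that answers a question by consulting many records is hard to
supervise, since one misreported record can change the answer. As an example,
suppose that a model screens $\ell$ suppliers against a registry with $N$
entries and reports that none of them has a violation on file. The overseer
would like to confirm this report without repeating the $\ell$ lookups.

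Debate \cite{ICA18,BIP24} handles this example at almost no cost. A second
model repeats the lookups and points to a violation if there is one, and the
overseer reads that one entry. But the overseer must now trust that one of the
two models is truthful.

Chen, Kalai, and Xi \cite{CKX26} remove this assumption in two settings. The
first is that of robust computations, whose output survives a small fraction of
wrong oracle answers. Our example is not robust. The second is that of
low-degree oracles, which they propose to apply to databases by taking as the
oracle the low-degree extension $O:\FF^{\log N}\to\FF$. Their prover passes a
curve through the $\ell$ points that the computation queries and commits to the
restriction of $O$ to this curve. The verifier checks the restriction at one
random point.

This protocol moves a cost to the prover. The restriction has degree about
$\ell\log N$, so the prover needs that many queries to learn it. Merging the
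claims one coordinate at a time, as in the sumcheck protocol \cite{LFKN92},
costs about the same. One might hope to do better by sharing work among the
$\ell$ claims, by allowing the verifier more queries, or by letting the
verifier rewind the model, as Guan, Kalai, Rothblum, and Xi \cite{GKRX26} have
since proposed. We therefore ask:

\begin{center}
\emph{Given a low-degree extension of the database, can we avoid debate\\
with only a constant-factor increase in the prover's queries?}
\end{center}

\subsection{Our Results}

We show that the answer is no. Our hard computation is the one in the example,
which we call the \emph{zero test}: check that $\ell$ given entries are all
zero. Throughout this subsection, the completeness and soundness errors are at
most $1/3$, the database is sufficiently large, and $\ell\le N^c$ for a small
absolute constant $c>0$ that we have not optimized. Queries made during setup
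or preprocessing count as queries of the verifier.

\paragraph{The multilinear extension.}
Let the database have entries in a finite field $\FF$. For almost every choice
of the $\ell$ addresses, a protocol for the zero test in which the verifier
makes at most $\ell/6$ queries requires $\Omega(\ell\log N)$ queries from the
honest prover (Theorem~\ref{thm:main}). The protocol of \cite{CKX26} is thus
optimal up to a constant factor. Moreover, over large fields, saving the
verifier a factor of six is asymptotically as expensive as bringing it down to
one query.

The theorem places no limit on communication, rounds, or the verifier's running
time, and it holds whatever cryptography the protocol uses. It also holds for
several cooperating provers and for a prover that can be rewound, where we
count the queries of all provers in all runs. The reason for this generality is
that our cheating prover is very simple. It runs the honest code, and subtracts
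$1$ from every oracle answer in a fixed Hamming ball.

\paragraph{Other encodings.}
A low-degree extension may use fewer variables of higher degree. We show that
no such choice avoids the $\Omega(\ell\log N)$ bound
(Theorem~\ref{thm:lde}). The obstacle is not special to polynomials: the
$m$-fold tensor power of any systematic linear code of dimension at least two
requires $\Omega(\ell m)$ prover queries when $\ell\le 2^{cm}$
(Theorem~\ref{thm:tensor}).

\paragraph{Databases of bits.}
If the entries are promised to be bits and the multilinear extension is taken
over $\FF_{2^\lambda}$, then one answer can carry $\lambda$ useful bits. Here
we prove that the parties must read $\Omega(\ell\log N)$ bits in total
(Theorem~\ref{thm:bits}). Counting bits is necessary. When the field has a
subfield $\FF_{2^\kappa}$ with at least $\ell$ elements, the additional queries
of the prover in \cite{CKX26} can be reduced by a factor of about
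$\lambda/\kappa$ (Proposition~\ref{prop:upper}).

\begin{table}[t]
\centering
\caption{Query complexity of the zero test on $\ell$ out of $N$ entries. The
verifier makes $q$ queries and the provers make $p$ queries. The lower bounds
assume $\ell\le N^c$, or $\ell\le2^{cm}$ for tensor codes. The upper bounds
assume $|\FF|\ge\max\{16,3\ell\log N\}$, and the last one assumes a subfield of
size $2^\kappa\ge\ell$.}
\label{tab:overview}
\smallskip
\begin{tabular}{lllcc}
\toprule
Result & Entries & Encoding & $q$ & $p$\\
\midrule
\cite{CKX26} & $\FF$ & multilinear & $1$ & $\le\ell\log N$\\
Theorem~\ref{thm:main} & $\FF$ & multilinear & $\le\ell/6$
  & $\Omega(\ell\log N)$\\
Theorem~\ref{thm:lde} & $\FF$ & any low-degree extension & $\le\ell/6$
  & $\Omega(\ell\log N)$\\
Theorem~\ref{thm:tensor} & $\FF$ & $m$-fold tensor code & $\le\ell/6$
  & $\Omega(\ell m)$\\
Theorem~\ref{thm:bits} & bits & multilinear over $\FF_{2^\lambda}$
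  & $\le\ell/6$ & $\Omega((\ell\log N)/\lambda)-q$\\
Proposition~\ref{prop:upper} & bits & multilinear over $\FF_{2^\lambda}$ & $1$
  & $\le\ell+\lceil(\kappa\ell\log N)/\lambda\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline of the paper.}
Table~\ref{tab:overview} collects the bounds. Section~\ref{sec:tech} describes
the ideas, and Section~\ref{sec:prelims} sets up the model.
Section~\ref{sec:balls} proves our main technical theorem, about Hamming balls
and multilinear polynomials. Section~\ref{sec:protocols} applies it to
protocols, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Related Work}

\paragraph{Relativizing proofs for scalable oversight.}
The closest work is \cite{CKX26}. Its formal theorem on low-degree oracles
encodes a query as one field element. We study the multivariate version of the
same protocol, which its database application calls for. Reducing many
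evaluations to one along a curve is a classical idea; see \cite{KR08}, and see
\cite{CCS22} for its use in relativized arguments. Guan et al.\ \cite{GKRX26}
use rewinding to obtain a linear-time prover for robust computations. Our
result shows that rewinding does not give constant overhead in the low-degree
setting. Goldwasser and Kalai \cite{GK26} and Chiesa, Guan, and Y\i ld\i z
\cite{CGY26} let the oracle sign its answers. This requires the oracle to hold
a secret key, and our bounds do not apply to it.

\paragraph{Lower bounds relative to oracles.}
Barbara, Chiesa, and Guan \cite{BCG25} show that a verifier cannot check
general computations over a random oracle with a sublinear number of queries.
Their cheating prover runs the honest one on an oracle that has been changed at
a single point, and our attack is modeled on theirs. Query lower bounds for
low-degree extensions go back to Aaronson and Wigderson \cite{AW09} and Juma et
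al.\ \cite{JKRS09}. Such bounds concern the cost of deciding a problem, which
for the zero test is at most $\ell$. We need to show that convincing someone
else costs more than deciding.

\paragraph{Dependencies among polynomial evaluations.}
Several results bound from below the size of a set of points whose evaluations
are linked by linear relations. They include Kneser's theorem for codes
\cite{MZ15}, the splitting theorem for product tensors \cite{LP23}, and the
recent sharp bound of Li and Liu \cite{LL26} for polynomials of bounded total
degree. The first two imply that a linked set has at least $k(\ell-1)+1$ points
if it contains $\ell$ Boolean points that are distinct on each of $k$ disjoint
blocks of coordinates. Since $k\le\log N/\log\ell$, this is only $O(\ell)$ when
$N$ is polynomial in $\ell$. Theorem~\ref{thm:balls} recovers the missing
factor of $\log\ell$ for well-spread points. We use only an elementary special
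case of the earlier bounds, Lemma~\ref{lem:components}(c), and include its
proof. We also borrow two standard ideas: cutting at a random radius, from
metric partitioning (e.g., \cite{CKR05}), and computing lexicographic leading
monomials one variable at a time \cite{CM95,FRR06}.

\section{Technical Overview}\label{sec:tech}

Let $m=\log N$, let $O:\FF^m\to\FF$ be the multilinear extension, and let
$x_1,\dots,x_\ell\in\bin^m$ be the addresses. Suppose that $O(x_i)=1$ for one
random index $i$, and that $O$ vanishes at the other addresses. The cheating
prover wants to hide this entry.

\subsection{The attack}

\paragraph{A starting point: patching one answer.}
Following \cite{BCG25}, we could run the honest prover and tell it that
$O(x_i)=0$. The verifier is unlikely to query $x_i$. But the patched oracle is
no longer multilinear, and three queries on an axis-parallel line through $x_i$
reveal this. The honest prover can test every address in this way with $3\ell$
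queries, and completeness says nothing about its behavior once a test fails.

\paragraph{First attempt.}
We could instead subtract $1$ on the whole Hamming ball of radius $r$ around
$x_i$ in $\FF^m$. If the balls around the addresses are disjoint, the verifier
is still unlikely to query the patched region. For a known radius, however,
three collinear points across the boundary again reveal the patch.

\paragraph{Our fix.}
We choose $r$ at random among $\Omega(m)$ values, so that there are
$\Omega(\ell m)$ possible balls. We prove that any set $\Gamma$ of queries (of
size at most $2^{cm}$) reveals at most $10|\Gamma|$ of them. The indicator
function of each remaining ball agrees on $\Gamma$ with a multilinear
polynomial, so the parties see exactly what they would see on a database that
passes the test.

\subsection{Why queries cannot be shared}

A ball is revealed only if some linear relation among the evaluations crosses
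its boundary. If all relations came from axis-parallel lines, then revealing
all radii around $x_i$ would take a path of $\Omega(m)$ points leading away
from $x_i$, and these paths would be disjoint. General relations are harder to
control. Any $m+1$ other points on a line through $x_i$ determine $O(x_i)$, and
these points may be far from every address. We must show that far points cannot
be reused for many addresses.

\paragraph{Reducing to light points.}
Call a point \emph{light} if few of its coordinates equal $1$. A point that is
not light resembles only a constant number of addresses, so we can charge it to
them. Now take an address that is charged few points, and suppose that a
relation leads out of its neighborhood. We use about half of the coordinates to
multiply this relation by a product of affine functions. Hall's theorem lets us
choose the factors so that all unwanted points drop out. What remains is a
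nonzero vector that is supported on strings close to $x_i$ and is spanned by
the evaluation vectors of light points.

\paragraph{Counting leading strings.}
It remains to show that light points need $\Omega(m)$ members for each such
vector that they span. Consider the lexicographically first string in the
support of each vector. These strings are far apart and have $\Omega(m)$ ones
each. Add the coordinates one at a time, starting from the last. If no point
has a coordinate equal to $1$, then, once the strings have become distinct,
every further $1$ in every string forces the dimension of the span to grow by
one. This gives the bound. In general, the growth at coordinate $j$ can fail,
but only for strings that are already accounted for by the points with $z_j=1$.
These are a small fraction of the light points, and we recurse on them.

\section{Preliminaries}\label{sec:prelims}

Logarithms are in base two, and $\FF$ is a finite field. For $z\in\FF^m$, let
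$\ones(z)=\{j:z_j=1\}$. The \defn{ball} $B(x,r)$ consists of the points of
$\FF^m$ that differ from $x$ in at most $r$ coordinates. We use the following
standard bounds for a sum $X$ of independent indicator variables. If
$\mathbb{E}X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If
$\mathbb{E}X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$. If $X$ counts the
heads in $n$ fair coin tosses, then $\Pr[|X-n/2|>n/6]\le2e^{-n/18}$.

\subsection{Relativizing Protocols}\label{sec:model}

Let $\calO$ be a set of oracles with a common finite domain and values in
$\FF$, and let $x_1,\dots,x_\ell$ be points of the domain, called
\defn{addresses}. An oracle $O\in\calO$ passes the \defn{zero test} if
$O(x_i)=0$ for all $i$.

\begin{definition}[Protocol]\label{def:protocol}
A protocol is a randomized process that makes a sequence of oracle queries,
each marked as a \emph{prover query} or a \emph{verifier query}, and then
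accepts or rejects. Each query, its mark, and the final decision are determined
by the random coins and the earlier answers. We write $\Acc(O_P,O_V)$ for the
probability of acceptance when $O_P$ answers the prover queries and $O_V$
answers the verifier queries.

The protocol has \emph{completeness error} $\eta_c$ and \emph{query complexity}
$(p,q)$ if, for every $O\in\calO$ that passes the test,
$\Acc(O,O)\ge1-\eta_c$ and every such execution makes at most $p$ prover
queries and $q$ verifier queries.
\end{definition}

The joint execution of a verifier and its honest provers is such a process.
This is so for interactive proofs and arguments, interactive oracle proofs,
multi-prover proofs, and the rewindable proofs of \cite{GKRX26}. The coins
include any public parameters and any idealized primitive that is independent
of $O$.

For a function $\Delta$, the \defn{$\Delta$-patched} provers run the honest
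code, within its usual time bound, but replace each answer $O(z)$ by
$O(z)-\Delta(z)$. They are accepted with probability $\Acc(O-\Delta,O)$. Every
$\Delta$ in this paper is computed from the description of the encoding by a
Hamming distance calculation and a little field arithmetic. The patched provers
are therefore efficient when the honest provers and the encoding are. They do
not communicate with each other, and they keep no additional state across
rewinds, so they are legal adversaries in all of the models above. When we say
that a protocol has \defn{soundness error} $\eta_s$, we use only that
$\Acc(O-\Delta,O)\le\eta_s$ for these $\Delta$ and every $O\in\calO$ that fails
the test. The \defn{gap} of the protocol is $\delta=1-\eta_c-\eta_s$.

\subsection{Low-Degree Extensions and Components}

For $H\subseteq\FF$, the \defn{low-degree extension} of a database $H^n\to\FF$
is the unique polynomial of degree less than $|H|$ in each of $n$ variables that
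agrees with it on $H^n$. For $H=\bin$ it is the \defn{multilinear extension}.

For $z\in\FF^m$ and $S\subseteq[m]$, define the vector
\[
v_S(z)=\bigotimes_{j\in S}(1-z_j,\;z_j)\in\FF^{\bin^S},
\]
and let $v(z)=v_{[m]}(z)$. The entries of $v_S(z)$ sum to $1$. The value at $z$
of the multilinear extension of a database is the inner product of the database
with $v(z)$. For a set $A$ of points, let $\rk_S(A)=\dim\spn v_S(A)$.

Let $\Gamma\subseteq\FF^m$. A \defn{dependency} is a minimal subset of $\Gamma$
whose vectors $v(z)$ are linearly dependent. Join two points if they lie in a
common dependency. The \defn{components} of $\Gamma$ are the connected
components of the resulting graph. A set $B$ \defn{splits} $\Gamma$ if some
component has points both inside and outside $B$.

\begin{lemma}\label{lem:components}
Let $K$ be a component of $\Gamma$.
\begin{enumerate}
\item[(a)] If $\emptyset\ne Z\subsetneq K$, then
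$\spn v(Z)\cap\spn v(K\setminus Z)\ne\{0\}$.
\item[(b)] If $B$ does not split $\Gamma$, then $\one_B$ agrees on $\Gamma$
with a multilinear polynomial.
\item[(c)] At most $|K|-1$ coordinates are nonconstant on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some dependency in $K$ meets both $Z$ and $K\setminus Z$. The part of its
linear relation that lies in $Z$ has a nonzero sum, by minimality, and this sum
lies in both spans.

(b) It suffices to show that $\sum_z a_z\one_B(z)=0$ for every relation
$\sum_{z\in\Gamma}a_zv(z)=0$. The relations are spanned by those supported on
dependencies. On a dependency $\one_B$ is constant, and $\sum_za_z=0$ because
the entries of each $v(z)$ sum to $1$.

(c) Start with $S=\emptyset$, where $\rk_S(K)=1$, and add the nonconstant
coordinates one at a time. Since the rank never exceeds $|K|$, it suffices to
show that it grows each time. To add $j$, fix a value $t$ that $z_j$ takes on
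$K$, and let $Z=\{z\in K:z_j=t\}$. There is a linear map that sends
$v_{S\cup\{j\}}(z)$ to $(z_j-t)v_S(z)$ for every $z$. It maps
$\spn v_{S\cup\{j\}}(K)$ onto $\spn v_S(K\setminus Z)$, and it vanishes on
$\spn v_{S\cup\{j\}}(Z)$, which has dimension $\rk_S(Z)$. Hence
\[
\rk_{S\cup\{j\}}(K)\ge\rk_S(Z)+\rk_S(K\setminus Z).
\]
The right side exceeds $\rk_S(K)$ unless $\spn v_S(Z)$ and
$\spn v_S(K\setminus Z)$ intersect trivially. In that case so would their
tensor products with $\FF^{\bin^{[m]\setminus S}}$, contradicting (a).
\end{proof}

\subsection{Spread Addresses}

\begin{definition}[Spread addresses]\label{def:spread}
Points $x_1,\dots,x_\ell\in\bin^m$ are \emph{spread} if each has at least $m/4$
ones, any two differ in at least $m/4$ coordinates, and any ten have at most
$m/512$ ones in common.
\end{definition}

\begin{lemma}\label{lem:spread}
Uniform and $10$-wise independent points $x_1,\dots,x_\ell\in\bin^m$ are spread
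except with probability at most $3\ell^{10}e^{-m/3072}$.
\end{lemma}

\begin{proof}
A given point or pair violates its condition with probability at most
$e^{-m/16}$. Ten given points have $m/1024$ common ones in expectation, and so
violate their condition with probability at most $e^{-m/3072}$. Take a union
bound.
\end{proof}

For instance, $x_i$ can be the value at $i$ of a random polynomial of degree at
most $9$ over $\FF_{2^m}$. The zero test is then a uniform computation with
$\ell$ nonadaptive oracle gates, whose input is the $10m$-bit description of
the polynomial.

\section{Random Balls Look Multilinear}\label{sec:balls}

From now on, $m$ is larger than a suitable absolute constant, and
\[
\theta=2^{-16}m .
\]
A \defn{radius} is an integer $r$ with $0\le r\le\theta$. This section proves
the following theorem. Section~\ref{sec:light} gives the counting lemma that it
relies on, and Section~\ref{sec:ballproof} gives the proof.

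\begin{theorem}\label{thm:balls}
Let $x_1,\dots,x_\ell\in\bin^m$ be spread and let $\Gamma\subseteq\FF^m$, where
$\ell,|\Gamma|\le2^{\theta/16}$. Then there are at most $10|\Gamma|$ pairs of
an index $i\in[\ell]$ and a radius $r$ such that $B(x_i,r)$ splits $\Gamma$.
\end{theorem}

\subsection{The Span of Points with Few Ones}\label{sec:light}

For a vector $y\in\FF^{\bin^L}$, let $\supp(y)\subseteq\bin^L$ be the set of
strings at which it is nonzero.

\begin{lemma}\label{lem:light}
Let $n$ be larger than a suitable absolute constant. Let $A\subseteq\FF^L$ be a
set of points with at most $n/16$ ones each, and let $y_1,\dots,y_k$ be nonzero
vectors in $\spn v_L(A)$, where $k\le2^{n/4}$. Suppose that
\begin{itemize}
\item for each $i$, there is a set $Y_i$ of at least $n$ coordinates on which
all strings in $\supp(y_i)$ equal $1$; and
\item for each $i\ne i'$, there are at least $n$ coordinates, in each of which
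every string in $\supp(y_i)$ differs from every string in $\supp(y_{i'})$.
\end{itemize}
Then $k\le36|A|/n$.
\end{lemma}

\begin{proof}
We first order the coordinates, and then count leading strings in that order.

\paragraph{Ordering the coordinates.}
Let $T=\lceil(\log n)/2\rceil$. For $s\in[T]$ let $n_s=2^{-s-1}n$, and note
that $n_s\ge\sqrt n/4$. Independently put each coordinate in a segment $L_s$
with probability $2^{-s-1}$ for each $s\in[T]$, and in a last segment $L_{T+1}$
with the remaining probability, which is at least $1/2$.

A point of $A$ is \emph{good} if it has at most $n_s/8$ ones in $L_s$ for every
$s\in[T]$. An index $i$ is \emph{good} if $|Y_i\cap L_s|\ge n_s/2$ for every
$s\in[T]$. A given point or index fails to be good with probability at most
$Te^{-\sqrt n/192}\le1/(10n)$. The segment $L_{T+1}$ misses all the coordinates
that separate a given pair $i\ne i'$ with probability at most $2^{-n}$. By
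Markov's inequality and a union bound, we can fix the segments so that
\begin{enumerate}
\item[(i)] all but at most $|A|/n$ points are good;
\item[(ii)] at least $k/2$ indices are good; and
\item[(iii)] for $i\ne i'$, any strings from $\supp(y_i)$ and $\supp(y_{i'})$
differ on $L_{T+1}$.
\end{enumerate}
Number the coordinates $1,\dots,|L|$ so that $L_1,L_2,\dots,L_{T+1}$ appear in
this order. Let $j_s=|L_1|+\dots+|L_s|$, with $j_0=0$.

\paragraph{Leading strings.}
The \emph{leading string} of a nonzero vector is the lexicographically first
string in its support. For $A'\subseteq A$, let $W_j(A')$ be the span of
$v_{\{j+1,\dots,|L|\}}(A')$, and let $\Lead_j(A')$ be the set of leading
strings of its nonzero vectors. By Gaussian elimination,
$|\Lead_j(A')|=\dim W_j(A')$. We use the following claim, which we prove at the
end.

\begin{claim}\label{clm:lead}
Let $A'\subseteq A$, let $1\le j\le|L|$, and let $Z_j=\{z\in A':z_j=1\}$.
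\begin{enumerate}
\item[(a)] Deleting the first bit of a string in $\Lead_{j-1}(A')$ gives a
string in $\Lead_j(A')$.
\item[(b)] The number of strings $c\notin\Lead_j(Z_j)$ with
$1c\in\Lead_{j-1}(A')$ is at most $\dim W_{j-1}(A')-\dim W_j(A')$.
\end{enumerate}
\end{claim}

Let $b_i$ be the leading string of $y_i$, and let $b_i^{>j}$ be $b_i$ without
its first $j$ bits. By (iii), the strings $b_1^{>j},\dots,b_k^{>j}$ are
distinct for each $j\le j_T$. Let $f_j(A')$ be the number of good indices $i$
with $b_i^{>j}\in\Lead_j(A')$. By Claim~\ref{clm:lead}(a), an index counted by
$f_j(A')$ is also counted by $f_{j'}(A')$ for all $j'\ge j$. For
$0\le s\le T$, let $\rho_s\ge0$ be the least number such that
\[
f_{j_s}(A')\le\rho_s|A'|\qquad\text{for every set $A'$ of good points.}
\]
Since the strings $b_i^{>j_T}$ are distinct, $\rho_T\le1$.

\paragraph{The recursion.}
Fix $s\in[T]$ and a set $A'$ of good points. We count the pairs $(i,j)$ such
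that $i$ is counted by $f_{j_{s-1}}(A')$, $j\in L_s$, and the $j$th bit of
$b_i$ is $1$. Since these indices are good, there are at least
$(n_s/2)f_{j_{s-1}}(A')$ pairs.

For each such pair, $1b_i^{>j}\in\Lead_{j-1}(A')$. By Claim~\ref{clm:lead}(b)
and the distinctness of the strings $b_i^{>j}$, a fixed $j$ therefore occurs in
at most
\[
\dim W_{j-1}(A')-\dim W_j(A')+f_j(Z_j)
\]
pairs. We sum this over $j\in L_s$. The dimensions telescope to at most $|A'|$.
Also $f_j(Z_j)\le f_{j_s}(Z_j)\le\rho_s|Z_j|$, and
$\sum_{j\in L_s}|Z_j|\le(n_s/8)|A'|$ because the points are good. Thus
\[
\frac{n_s}{2}f_{j_{s-1}}(A')\le|A'|+\rho_s\frac{n_s}{8}|A'|,
\qquad\text{and so}\qquad
\rho_{s-1}\le\frac{2}{n_s}+\frac{\rho_s}{4}.
\]
Unrolling the recursion gives
\[
\rho_0\le\sum_{s=1}^{T}4^{1-s}\cdot\frac{2^{s+2}}{n}+4^{-T}
\le\frac{16}{n}+\frac1n=\frac{17}{n}.
\]

Finally, all the strings $b_i$ lie in $\Lead_0(A)$. Removing the points that
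are not good lowers the dimension by at most $|A|/n$, by (i), and hence removes
at most that many leading strings. With (ii), this gives
$k/2-|A|/n\le\rho_0|A|$, so $k\le36|A|/n$. It remains to prove the claim.

\begin{proof}[Proof of Claim~\ref{clm:lead}]
Write $v'(z)=v_{\{j+1,\dots,|L|\}}(z)$. A vector $y\in W_{j-1}(A')$ consists of
two halves,
\[
y^0=\sum_{z\in A'}a_z(1-z_j)v'(z)
\qquad\text{and}\qquad
y^1=\sum_{z\in A'}a_zz_jv'(z).
\]
Its leading string is $0$ followed by that of $y^0$ if $y^0\ne0$, and is $1$
followed by that of $y^1$ otherwise. Both halves lie in $W_j(A')$, which proves
(a).

As $y$ varies, $y^0$ ranges over $W_j(A'\setminus Z_j)$. So exactly
$\dim W_j(A'\setminus Z_j)$ strings in $\Lead_{j-1}(A')$ begin with $0$. Taking
coefficients supported on $Z_j$ shows that $1c\in\Lead_{j-1}(A')$ for every
$c\in\Lead_j(Z_j)$. The number of strings in (b) is therefore
\[
\dim W_{j-1}(A')-\dim W_j(A'\setminus Z_j)-\dim W_j(Z_j).
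\]
Part (b) follows because $W_j(A')=W_j(A'\setminus Z_j)+W_j(Z_j)$.
\end{proof}
This completes the proof of the lemma.
\end{proof}

\subsection{Counting the Balls That Split a Set}\label{sec:ballproof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Let $X_i=\ones(x_i)$. A point $z$ is \defn{light} if $|\ones(z)|\le m/256$. It
is \defn{near} $i$ if it is not light and $|\ones(z)\setminus X_i|\le8\theta$.
Let $N_i$ be the set of points of $\Gamma$ that are near $i$. Note that $N_i$
contains $\Gamma\cap B(x_i,\theta)$. A point near ten indices would have at
most $m/512+80\theta<m/256$ ones, and so would be light. Therefore
\begin{equation}\label{eq:near}
\sum_{i=1}^{\ell}|N_i|\le9|\Gamma|.
\end{equation}

Let $I$ be the set of indices $i$ such that $|N_i|\le\theta$ and some component
of $\Gamma$ meets $B(x_i,\theta)$ but is not contained in $N_i$. The theorem
follows from two claims.

\begin{claim}\label{clm:local}
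If $i\notin I$, then $B(x_i,r)$ splits $\Gamma$ for at most $|N_i|$ radii $r$.
\end{claim}

\begin{claim}\label{clm:global}
We have $|I|\le576|\Gamma|/m$.
\end{claim}

Indeed, by \eqref{eq:near} and Claim~\ref{clm:local}, the indices outside $I$
contribute at most $9|\Gamma|$ pairs. By Claim~\ref{clm:global}, those in $I$
contribute at most $(\theta+1)\cdot576|\Gamma|/m\le|\Gamma|$. We now prove the
claims.

\begin{proof}[Proof of Claim~\ref{clm:local}]
There are $\lfloor\theta\rfloor+1$ radii, so the claim is immediate if
$|N_i|>\theta$. Otherwise, every component $K$ that meets $B(x_i,\theta)$ lies
in $N_i$. By Lemma~\ref{lem:components}(c), the distances from $x_i$ to the
points of $K$ differ by at most $|K|-1$. So $K$ has points both inside and
outside $B(x_i,r)$ for at most $|K|-1$ radii. Sum over these components.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:global}]
We construct a vector $y_i$ for each $i\in I$ and apply Lemma~\ref{lem:light}.

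For $i\in I$, fix a point $u_i\in\Gamma\cap B(x_i,\theta)$ whose component is
not contained in $N_i$. Let $E_i$ be the set of coordinates where $u_i$ differs
from $x_i$, so that $|E_i|\le\theta$. For $U\subseteq N_i$, let $\dis_i(U)$ be
the set of coordinates outside $E_i$ where some point of $U$ differs from
$x_i$.

\paragraph{Step 1: dividing the coordinates.}
We choose a partition $[m]=L\cup R$ such that each of the following sets has at
least a third of its elements on each side:
\begin{itemize}
\item each $X_i$, and each set of coordinates on which two addresses differ;
\item each set $\ones(z)\setminus X_i$ of size more than $8\theta$, for
$z\in\Gamma$ and $i\in I$; and
\item each set $\dis_i(U)$ of size at least $256\theta$, for $i\in I$ and
$U\subseteq N_i$.
\end{itemize}
Let $M=2^{\theta/16}$. There are at most $2M^2$ sets of the first two kinds,
each of size more than $8\theta$, and at most $M2^\theta$ sets of the third
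kind. A uniformly random partition thus fails with probability at most
$4M^2e^{-8\theta/18}+2M2^\theta e^{-256\theta/18}<1$.

\paragraph{Step 2: a core and a matching.}
Fix $i\in I$. Choose $U\subseteq N_i$ to maximize $|U|-|\dis_i(U)\cap R|$.
Since $\dis_i(\{u_i\})=\emptyset$, the set $U$ contains $u_i$ and the maximum
is positive. Hence
\[
|\dis_i(U)\cap R|<|U|\le\theta,
\]
and Step 1 implies that $|\dis_i(U)|<256\theta$. Let $D_i=E_i\cup\dis_i(U)$.
Then $|D_i|\le257\theta\le m/128$, and every point of $U$ agrees with $x_i$
outside $D_i$.

By the maximality of $U$, every $U'\subseteq N_i\setminus U$ satisfies
$|(\dis_i(U')\cap R)\setminus D_i|\ge|U'|$. Hall's theorem now gives an
injection $\pi:N_i\setminus U\to R\setminus D_i$ such that each $z$ differs
from $x_i$ in coordinate $\pi(z)$. Call a coordinate of $R$ \emph{reserved} if
it lies in $D_i$ or in the image of $\pi$. The number of reserved coordinates
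is at most $|E_i|+|U|+|N_i\setminus U|\le2\theta$.

\paragraph{Step 3: removing the points that are not light.}
The component of $u_i$ has points both inside and outside $U$. By
Lemma~\ref{lem:components}(a), there is a nonzero vector
\[
y\in\spn v(U)\cap\spn v(\Gamma\setminus U).
\]
Since $y\in\spn v(U)$, every string in $\supp(y)$ agrees with $x_i$ outside
$D_i$. Fix a string $b^*\in\supp(y)$, and for each $j\in R$ define an affine
function $\phi_j:\FF\to\FF$ by
\[
\phi_j(t)=
\begin{cases}
t-z_j&\text{if $j=\pi(z)$ for some $z\in N_i\setminus U$},\\
t&\text{if $j$ is not in the image of $\pi$ and $b^*_j=1$},\\
1-t&\text{if $j$ is not in the image of $\pi$ and $b^*_j=0$}.
\end{cases}
\]
Let $\Phi:\FF^{\bin^m}\to\FF^{\bin^L}$ be the linear map
\[
(\Phi w)_c=\sum_{b:\,b|_L=c}w_b\prod_{j\in R}\phi_j(b_j).
\]
Since the $\phi_j$ are affine, $\Phi v(z)=\big(\prod_{j\in R}\phi_j(z_j)\big)
v_L(z)$ for every $z$. Set $y_i=\Phi y$.

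We check that $y_i\ne0$. In a coordinate $j=\pi(z)$, all strings in $\supp(y)$
agree with $x_i$, and $\phi_j$ is nonzero at this common value. In any other
coordinate $j\in R$, the function $\phi_j$ is $1$ at $b^*_j$ and $0$ at
$1-b^*_j$. So the sum that defines the entry of $y_i$ at $b^*|_L$ has exactly
one nonzero term, namely $b=b^*$.

Next we check that $\Phi v(z)=0$ for every $z\in\Gamma\setminus U$ that is not
light. If $z\in N_i$, then the factor at $j=\pi(z)$ vanishes. If $z\notin N_i$,
then $|\ones(z)\setminus X_i|>8\theta$, so by Step 1 this set has more than
$2\theta$ elements in $R$. One of them, $j$, is not reserved. There $b^*$
agrees with $x_i$, so $b^*_j=0$ and $\phi_j(z_j)=1-1=0$. Since
$y\in\spn v(\Gamma\setminus U)$, we conclude that $y_i\in\spn v_L(A)$, where
$A$ is the set of restrictions to $L$ of the light points of $\Gamma$. Neither
$L$ nor $A$ depends on $i$.

\paragraph{Step 4: counting.}
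Every string in $\supp(y_i)$ agrees with $x_i$ on $L\setminus D_i$. By Step 1,
these strings have at least $m/12-m/128\ge m/16$ ones in common. For distinct
$i,i'\in I$, the addresses $x_i$ and $x_{i'}$ differ in at least
$m/12-2m/128\ge m/16$ coordinates of $L\setminus(D_i\cup D_{i'})$. The points
of $A$ have at most $m/256$ ones, and $|I|\le\ell\le2^{m/64}$.
Lemma~\ref{lem:light} with $n=m/16$ gives $|I|\le576|A|/m\le576|\Gamma|/m$.
\end{proof}
This completes the proof of the theorem.
\end{proof}

\section{The Query Complexity of the Prover}\label{sec:protocols}

We prove the lower bound for the multilinear extension in
Section~\ref{sec:main}, and extend it in Sections~\ref{sec:encodings}
and~\ref{sec:bits}. Section~\ref{sec:upper} gives the upper bounds. Recall that
$m$ is sufficiently large, and that protocols are as in
Section~\ref{sec:model}.

\subsection{A Lower Bound for the Multilinear Extension}\label{sec:main}

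\begin{theorem}\label{thm:main}
Let $\calO$ be the set of multilinear extensions of databases $\bin^m\to\FF$,
and let $N=2^m$. Let $x_1,\dots,x_\ell$ be spread, where $\ell\le N^{2^{-21}}$.
Every protocol for the zero test with gap $\delta$ and query complexity $(p,q)$
satisfies
\[
p\ge2^{-20}(\delta\ell-q)\log N-2\ell .
\]
\end{theorem}

For errors $1/3$ and $q\le\ell/6$ we have $\delta\ell-q\ge\ell/6$, and so
$p=\Omega(\ell\log N)$. By Lemma~\ref{lem:spread}, the theorem applies to all
but an $N^{-\Omega(1)}$ fraction of the choices of addresses.

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.96\linewidth}
\vspace{.2cm}
\underline{\textbf{Cheating strategy for the zero test}}

\vspace{.2cm}
\textbf{Choices made before the protocol:} A uniformly random index
$i\in[\ell]$ and a uniformly random radius $r$, which all provers know.

\vspace{.2cm}
\textbf{The oracle:} The multilinear extension $O$ of a database that is $1$ at
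$x_i$, is $0$ at the other addresses, and is uniformly random elsewhere.

\vspace{.2cm}
\textbf{The strategy:} Each prover runs the honest code. When the code queries
a point $z$, the prover queries $O(z)$. It returns $O(z)-1$ to the code if
$z\in B(x_i,r)$, and $O(z)$ otherwise.
\vspace{.2cm}
\end{minipage}}
\caption{The attack behind Theorem~\ref{thm:main}}\label{fig:attack}
\end{figure}

The attack appears in Figure~\ref{fig:attack}. We analyze it in a general form
that also covers the later theorems.

\begin{lemma}[Patching]\label{lem:patch}
Let $\calO$ be an additive group of oracles. Suppose that for each $i$, the set
$\calO_i$ of oracles in $\calO$ that are $1$ at $x_i$ and $0$ at the other
addresses is nonempty. For each index $i$ and radius $r$, let $\Delta_{i,r}$ be
a function with $\Delta_{i,r}(x_i)=1$, such that functions with different $i$
have disjoint supports. Suppose that for every set $\Gamma$ consisting of the
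addresses and at most $p+q$ other points, all but a $\beta$ fraction of the
$\Delta_{i,r}$ agree on $\Gamma$ with a member of $\calO$. Then every protocol
for the zero test with query complexity $(p,q)$ has gap
$\delta\le q/\ell+\beta$.
\end{lemma}

\begin{proof}
Let $\calO_0$ be the subgroup of oracles that pass the test. The \emph{honest
experiment} runs the protocol on $(O,O)$ for a uniform $O\in\calO_0$. The
\emph{$(i,r)$-experiment} runs it on $(O'-\Delta_{i,r},O')$ for a uniform
$O'\in\calO_i$.

Fix the coins of the protocol. The \emph{trace} of an execution is its sequence
of marked queries and answers, and it determines the decision. Let $\tau$ be a
trace that occurs in the honest experiment, and let $\Gamma_\tau$ consist of
the addresses and the points queried in $\tau$. Say that $(i,r)$ is
\emph{hidden} in $\tau$ if $\Delta_{i,r}$ vanishes on the verifier queries of
$\tau$ and agrees on $\Gamma_\tau$ with some $g\in\calO$. By the disjointness of
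the supports and the hypothesis on $\beta$, all but a $q/\ell+\beta$ fraction of
the pairs are hidden in $\tau$.

Suppose that $(i,r)$ is hidden in $\tau$, and fix such a $g$. Then
$g\in\calO_i$, so $O\mapsto O'=O+g$ is a bijection from $\calO_0$ to $\calO_i$.
The function $O'-\Delta_{i,r}$ agrees with $O$ on all of $\Gamma_\tau$, and
$O'$ agrees with $O$ on the verifier queries of $\tau$. So if $O$ produces
$\tau$ in the honest experiment, then by induction on the queries, $O'$
produces $\tau$ in the $(i,r)$-experiment. It follows that $\tau$ is at least
as likely in the $(i,r)$-experiment as in the honest one.

Now sum over the accepting traces, and average over $(i,r)$ and the coins. The
$(i,r)$-experiment accepts with average probability at least
$1-\eta_c-q/\ell-\beta$. Every oracle in $\calO_i$ fails the test, so this
probability is at most $\eta_s$.
\end{proof}

The oracle in this proof is random and is chosen independently of the coins. In
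particular, it contains no information that could help to break the
cryptography used by the protocol.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $q\le\ell$ and $p\le\ell m$, since otherwise the inequality
holds trivially. Every set $\Gamma$ in Lemma~\ref{lem:patch} then satisfies
\[
|\Gamma|\le p+2\ell\le(m+2)2^{\theta/32}\le2^{\theta/16}.
\]
Take $\Delta_{i,r}=\one_{B(x_i,r)}$. Balls with different centers are disjoint
because $2\theta<m/4$. There are more than $\theta\ell$ pairs $(i,r)$. By
Theorem~\ref{thm:balls} and Lemma~\ref{lem:components}(b), all but
$10(p+2\ell)$ of the functions agree on $\Gamma$ with a multilinear polynomial.
Lemma~\ref{lem:patch} gives
\[
\delta\le\frac q\ell+\frac{10(p+2\ell)}{\theta\ell}
\le\frac q\ell+\frac{2^{20}(p+2\ell)}{m\ell},
\]
which rearranges to the theorem.
\end{proof}

\subsection{Lower Bounds for Other Encodings}\label{sec:encodings}

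\begin{theorem}\label{thm:lde}
Let $H\subseteq\FF$ have at least two elements, and let $\calO$ be the set of
low-degree extensions of databases $H^n\to\FF$. Suppose that $N=|H|^n$ is
sufficiently large and $\ell\le N^{2^{-23}}$. Then there are $\ell$ addresses
in $H^n$ for which every protocol for the zero test with gap $\delta$ and query
complexity $(p,q)$ satisfies $p\ge2^{-22}(\delta\ell-q)\log N-2\ell$.
\end{theorem}

\begin{proof}
Let $b=\max\{1,\lfloor(\log|H|)/2\rfloor\}$ and $m=bn$. Then $m\ge(\log N)/4$
and $b(2^b-1)\le|H|-1$. Choose $H'\subseteq H$ of size $2^b$. By interpolation,
there are $b$ univariate polynomials of degree at most $2^b-1$ that together
map $H'$ bijectively to $\bin^b$. Applying them to each coordinate gives a map
$\psi:\FF^n\to\FF^m$ that sends $(H')^n$ bijectively to $\bin^m$.

If $P$ is multilinear in $m$ variables, then $P\circ\psi$ has degree at most
$b(2^b-1)$ in each variable, so it lies in $\calO$. As the addresses, take the
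preimages in $(H')^n$ of spread points, which exist by Lemma~\ref{lem:spread}.
Answering each query $z$ by $P(\psi(z))$ turns a protocol for these addresses
into one for the multilinear extension, with the same query complexity. A patch
$\Delta$ for the latter is the patch $\Delta\circ\psi$ for the former.
Theorem~\ref{thm:main} now gives the bound.
\end{proof}

A linear encoding $E:\FF^h\to\FF^\Sigma$ is \defn{systematic} if $h$ of its
output symbols are the message symbols. Its tensor power $E^{\otimes m}$
encodes a database with $h^m$ entries as an oracle on $\Sigma^m$, and each
entry appears as one value of the oracle.

\begin{theorem}\label{thm:tensor}
Let $E$ be systematic with $h\ge2$, let $\calO$ be the image of
$E^{\otimes m}$, and let $\log\ell\le2^{-21}m$. Then there are $\ell$ entries
for which every protocol for the zero test with gap $\delta$ and query
complexity $(p,q)$ satisfies $p\ge2^{-20}(\delta\ell-q)m-2\ell$.
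\end{theorem}

\begin{proof}
Name two of the message positions $0$ and $1$, and restrict $\calO$ to the
encodings of databases supported on $\bin^m$. A query $t\in\Sigma^m$ then
returns the inner product of the database with a vector
$w(t)=\bigotimes_j(a_{t_j},a'_{t_j})$, where $(a_0,a'_0)=(1,0)$ and
$(a_1,a'_1)=(0,1)$. We may ignore the queries with $w(t)=0$, by setting all
patches to zero on them. Let $\FF'$ be a quadratic extension of $\FF$, choose
$\zeta\in\FF'\setminus\FF$, and define $\psi(t)\in(\FF')^m$ by
\[
\psi(t)_j=\frac{\zeta a'_{t_j}}{a_{t_j}+\zeta a'_{t_j}} .
\]
The denominators are nonzero, and $\psi$ fixes $\bin^m$. The vector
$v(\psi(t))$ is obtained from $w(t)$ by a nonzero scaling and an invertible
diagonal map that does not depend on $t$. So $\psi$ sends each minimal set of
queries with dependent vectors $w(t)$ either to a single point or to a
dependency.

Take spread addresses, and let
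$\Delta_{i,r}(t)=\one_{B(x_i,r)}(\psi(t))\cdot w(t)_{x_i}$. Suppose that
$B(x_i,r)$ does not split $\psi(\Gamma)$. On each minimal dependent subset of
$\Gamma$, the function $\Delta_{i,r}$ is then either zero or equal to
$t\mapsto w(t)_{x_i}$. It therefore satisfies all linear relations among the
vectors $w(t)$ with $t\in\Gamma$, and so agrees on $\Gamma$ with a member of
$\calO$. The proof ends as that of Theorem~\ref{thm:main}, with
Theorem~\ref{thm:balls} applied to $\psi(\Gamma)$ over $\FF'$.
\end{proof}

\subsection{A Lower Bound for Databases of Bits}\label{sec:bits}

\begin{theorem}\label{thm:bits}
Let $\FF=\FF_{2^\lambda}$, let $\calO$ be the set of multilinear extensions of
databases $\bin^m\to\bin$, and let $N=2^m$. Let $x_1,\dots,x_\ell$ be spread,
where $\ell\le N^{2^{-21}}$. Every protocol for the zero test with gap $\delta$
and query complexity $(p,q)$ satisfies
\[
\lambda(p+q)\ge2^{-20}(\delta\ell-q)\log N-\ell .
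\]
\end{theorem}

\begin{proof}
The class $\calO$ is the additive group of multilinear polynomials with
coefficients in $\FF_2$. We may assume that $\lambda(p+q)\le\ell m$. Given
$\Gamma$ as in Lemma~\ref{lem:patch}, let $\Gamma^*$ be its closure under the
automorphism $\varphi(t)=t^2$, applied to all coordinates at once. The
addresses are fixed by $\varphi$, so
$|\Gamma^*|\le\ell+\lambda(p+q)\le2^{\theta/16}$. For the same reason, each
ball $B=B(x_i,r)$ is invariant under $\varphi$.

Suppose that $B$ does not split $\Gamma^*$, and let $g$ be a multilinear
polynomial over $\FF$ that agrees with $\one_B$ on $\Gamma^*$. Choose
$\alpha\in\FF$ with trace $\sum_{s<\lambda}\varphi^s(\alpha)=1$, and let
$g'\in\calO$ be obtained by taking the trace of each coefficient of $\alpha g$.
For $z\in\Gamma^*$,
\[
g'(z)=\sum_{s<\lambda}\varphi^s\big(\alpha\,g(\varphi^{-s}(z))\big)
=\sum_{s<\lambda}\varphi^s(\alpha)\,\one_B(z)=\one_B(z).
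\]
By Theorem~\ref{thm:balls}, we can thus apply Lemma~\ref{lem:patch} with
$\Delta_{i,r}=\one_{B(x_i,r)}$ and
$\beta=10(\ell+\lambda(p+q))/(\theta\ell)$. Rearranging gives the bound.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

The first part of the next proposition is the protocol of \cite{CKX26} with its
commitments removed. Those commitments shorten the messages and involve no
oracle queries. We include the proof in order to record the query count and to
derive the second part.

\begin{proposition}\label{prop:upper}
Let $|\FF|\ge\max\{16,3\ell m\}$. Every computation that reads $\ell$ entries
of a database $\bin^m\to\FF$ has a single-prover protocol, relative to the
multilinear extension, with perfect completeness, statistical soundness error
at most $\ell m/|\FF|$, and one verifier query. The prover makes
\begin{itemize}
\item at most $\ell m$ queries in general; and
\item at most $\ell+\lceil\kappa\ell m/\lambda\rceil$ queries if the entries
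are bits and $\FF=\FF_{2^\lambda}$ has a subfield $\FF_{2^\kappa}$ with
$2^\kappa\ge\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix distinct $\alpha_1,\dots,\alpha_\ell\in\FF$. The prover runs the
computation and sends the addresses $x_1,\dots,x_\ell$ that it reads. Let
$G:\FF\to\FF^m$ be the curve of degree less than $\ell$ with $G(\alpha_i)=x_i$.
The prover also sends $f=O\circ G$, a polynomial of degree less than $\ell m$.
The verifier checks that, given the answers $f(\alpha_i)$, the computation
reads these addresses and accepts. It then checks that $f(u)=O(G(u))$ for a
random $u\in\FF$. If the true computation rejects and the first check passes,
then $f\ne O\circ G$, and the second check passes with probability at most
$\ell m/|\FF|$. The prover learns $f$ from $\ell m$ evaluations, which include
the $\ell$ that the computation makes.

For the second part, take the $\alpha_i$ in $\FF_{2^\kappa}$. Then $f$ has
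coefficients in $\FF_{2^\kappa}$, so $f(u)$ determines the value of $f$ at
every conjugate of $u$ over this subfield. At most
$2\sqrt{|\FF|}\le|\FF|/2$ elements lie in a proper subfield of $\FF$. Each of
the others, of which there are at least $\ell m$, has $\lambda/\kappa$
conjugates. One query in each of $\lceil\kappa\ell m/\lambda\rceil$ such
conjugacy classes therefore determines $f$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For databases of field elements and $\ell\le N^c$, avoiding debate by means of
a low-degree extension costs the prover a factor of $\Omega(\log N)$ in oracle
queries, and the protocol of \cite{CKX26} meets this bound over large fields.
Cryptography, additional cooperating provers, and rewinding do not reduce the
cost. Several questions remain open.

\begin{itemize}
\item \textbf{Larger computations.} Is the overhead $\Theta(\log(N/\ell))$ for
random addresses and all $\ell\le N/2$? Our proof needs $\ell$ to be a small
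power of $N$, both to make each point near few addresses and for its union
bounds.

\item \textbf{Bits in odd characteristic.} Theorem~\ref{thm:bits} uses the fact
that the extensions of bit databases form a group. Does a bound of
$\Omega(\ell\log N)$ bits also hold over large prime fields?

\item \textbf{Beyond tensor codes.} Is there an encoding of polynomial length,
with short symbols and no cryptographic authentication, for which a constant
number of verifier queries and $O(\ell)$ prover queries always suffice?
\end{itemize}

\end{document}
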